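# Bias-Corrected Weighted Behavioral Cloning: Minimax Clean-Risk Estimation for Every Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imitation learning often relies on $N$ demonstrations of doubtful quality and only $M$ verified ones. Density-ratio weighted behavioral cloning uses the verified trajectories to reweight the others. Its clean-risk guarantee contains a bias $B\Delta$, where $B$ is the range of the loss and $\Delta$ is the $L^1$ error of the weights. We give a correction that replaces $B$ by the worst-case Rademacher complexity $\rho_k$ of the loss class at $k=\lceil M\Delta^2\rceil$. With weights clipped at $C$, the uniform error and the excess clean risk are at most a constant times $\rho_{\lceil M+N/C\rceil}+\Delta\rho_{\lceil M\Delta^2\rceil}$ at fixed confidence. The procedure knows neither $\Delta$ nor the contamination rate. For every bounded loss class, its uniform error is minimax optimal up to a universal constant, including the dependence on the confidence level. For rich classes, the rate can be polynomially faster than both the existing guarantee and the best rate available from the verified data alone.

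## I. Introduction

Logged control data are plentiful, but faults and tampering make them unreliable, and verifying a trajectory is expensive. A basic question is how much accuracy a small verified set can buy when it accompanies a large contaminated one.

Karpoora Sundara Pandian and Baheri [1] train a discriminator between the two sets and use its clipped odds as weights in behavioral cloning (BC). Their main theorem states that, with probability $1-\delta$,

$$
\sup_{\pi\in\Pi}|\widehat L_{\rm WBC}(\pi)-L_{\rm clean}(\pi)|\le 2C\,\mathfrak R_N(\mathcal F)+BC\sqrt{\tfrac{2\log(2/\delta)}{N}}+B\big[(1+C)^2\delta_d+E_{\rm clip}\big]. \tag{1}
$$

Here $\mathfrak R_N(\mathcal F)$ is the Rademacher complexity of the loss class, $\delta_d$ is the discriminator error, and $E_{\rm clip}$ is the clipping bias. The bracket bounds the $L^1$ error $\Delta$ of the weights. Once the weights are fixed, the last term does not decrease with either sample size.

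The closest general remedy comes from transfer learning, where adaptive procedures attain the better of the rates offered by the two datasets [11], [12]. Here that would replace $B\Delta$ by $\min\{B\Delta,\rho_M\}$. We show that the correct term is $\Delta\rho_{\lceil M\Delta^2\rceil}$, which can be far smaller. The idea is to split each loss into a simple part, estimated from verified data, and a uniformly small part, estimated from weighted data. Errors in the weights then affect only the small part.

**Our Contributions.**

- We construct an adaptive bias correction and prove clean-risk approximation and excess-risk bounds for it (Theorems 1 and 2).
- We prove that the approximation bound is optimal for every policy class. The excess-risk bound is optimal for some policy class of each complexity profile (Theorem 3).
- We prove a sup-norm splitting result for arbitrary classes with no logarithmic loss (Proposition 1). This is what makes the upper and lower bounds match.

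## II. Related Work

**Weighted Imitation Learning.** Discriminator weights for BC appear in [2]. Li et al. [3] show that a tabular discriminator gives no gain over cloning the expert data, and they identify conditions under which function approximation helps. General bounds for importance weighting are given in [4], and the effect of weight error is treated in [5]. Our thinning step is the rejection sampling of [6]. The improved dependence on $C$ that it gives is standard.

**Learning from Trusted and Untrusted Data.** The semi-verified model is due to [7]. Ben-David et al. [8] and Konstantinov and Lampert [9] assign one mixing coefficient to each dataset. For bounded Euclidean means, discarding the less reliable samples is already optimal [10]. Hanneke and Kpotufe [11], [12] attain the better of two single-sample rates, and [12] goes further for pairs of distributions with a favorable "strong modulus". Gains over both samples also occur in regression under covariate shift [13]. Our gain requires only a bound on the weight error. The additive form of our correction is familiar from prediction-powered inference [14]. Approximating the test functions rather than the unknown distribution is used in [15], and our selection rule is Lepski's [16].

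**Decompositions of Function Classes.** The Bernoulli theorem [17] and its analogue for empirical processes [18] split a class into a chaining part and a remainder that is small in an $L^1$ sense. An $L^1$ weight error requires a remainder that is small in $L^\infty$. Closest to this is recent work on approximating real-valued and partial classes of bounded shattering dimension [19]–[21]. Proposition 1 starts instead from the Rademacher complexity, and both of its conclusions scale with that quantity rather than with the range of the class. Its proof borrows Maurey's sampling method, entropy duality in the spirit of [22], correlation rounding [23], and majorizing measures [24].

## III. Methodology

### A. Problem Formulation

We use the model of [1]. The dataset $\mathcal D$ contains $N$ independent trajectories from

$$p=(1-\alpha)p_{\rm clean}+\alpha p_{\rm bad},\qquad \alpha<1,$$

where $p_{\rm bad}$ is arbitrary. An independent reference set contains independent draws $X_1,\dots,X_M$ from $P=p_{\rm clean}$. Write

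$$\ell(\tau;\pi)=-\sum_t\log\pi(a_t|s_t),\qquad L_{\rm clean}(\pi)=\mathbb E_P\,\ell(\tau;\pi),\qquad w^\star=\frac{dP}{dp}.$$

We are given a weight function $w$ with values in $[0,C]$. For a function $D$ on $\Pi$, let $\|D\|=\sup_\pi|D(\pi)|$. With independent uniform signs $\epsilon_j$, define

$$\rho_k=\sup_{\tau_1,\tau_1',\dots,\tau_k,\tau_k'}\mathbb E\Big\|\frac1k\sum_{j=1}^k\epsilon_j\big[\ell(\tau_j;\cdot)-\ell(\tau_j';\cdot)\big]\Big\|.$$

This is at most twice the usual worst-case absolute Rademacher complexity of the loss class.

### B. Bias-Corrected Objective

Algorithm 1 turns the weighted data into an unweighted sample. It then estimates the bias of that sample by pairing $M$ of its members with the reference trajectories. Raw loss differences are too noisy for this purpose, so it replaces them by their best uniform approximations under a complexity budget. Put $u=\log(5/\delta)$, and let $B$ bound the range of each loss.

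**Algorithm 1 (Bias-Corrected Weighted BC).**

*Stage 1: Thin the data.* Keep each $\tau\in\mathcal D$ independently with probability $w(\tau)/C$, obtaining $Y_1,\dots,Y_n$. If $n<M$, let $\widehat L$ be the empirical risk on the reference set and go to Stage 4.

*Stage 2: Compute candidate corrections.* Draw independent uniform signs $\xi_1,\dots,\xi_M$ and set

$$t_\pi(i)=\xi_i[\ell(X_i;\pi)-\ell(Y_i;\pi)].$$

For $j\ge1$ let $v_j=2^jB\sqrt{u/M}$, and let $J$ be the first $j\ge1$ with $v_j\ge B$. For $1\le j\le J$, using only $(t_\pi)_{\pi\in\Pi}$, choose vectors $g^j_\pi\in\mathbb R^M$ to minimize

$$b_j=\sup_\pi\|t_\pi-g_\pi^j\|_\infty\quad\text{subject to}\quad \mathbb E_\epsilon\sup_\pi\tfrac1M|\langle\epsilon,g^j_\pi\rangle|\le v_j .$$

Set $g^0_\pi=0$, $v_0=0$, $b_0=B$, and $D_j(\pi)=\langle\xi,g_\pi^j\rangle/M$.

*Stage 3: Select a correction.* Let $\hat\jmath\ge0$ be the smallest $j$ such that $\|D_j-D_l\|\le12v_l$ for all $j<l\le J$. Set

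$$\widehat L(\pi)=\frac1n\sum_{i=1}^n\ell(Y_i;\pi)+D_{\hat\jmath}(\pi).$$

*Stage 4: Fit the policy.* Return an $\eta$-approximate minimizer $\widehat\pi$ of $\widehat L$ over $\Pi$.

## IV. Main Theoretical Results

**Assumptions.**

- (A1) *Bounded loss.* Each $\ell(\cdot;\pi)$ takes values in an interval of length $B>0$.
- (A2) *Weight accuracy.* The function $w$ is fixed, or trained on separate data, and $\min\{1,\mathbb E_p|w-w^\star|\}\le\Delta\le1$.

The clipped odds map is $(1+C)^2$-Lipschitz, so the weights of [1] allow $\Delta=\min\{1,(1+C)^2\delta_d+E_{\rm clip}\}$. The concentration step in [1] also treats $w$ as fixed. We assume that suprema and selections are measurable, which is no restriction for finite $\Pi$. The letters $K$ and $c$ denote positive universal constants that may change between occurrences.

Define

$$\mathcal E(x)=\rho_{\lceil x\rceil}+B\min\{1,\sqrt{u/x}\},\qquad \Psi=\mathcal E(M+N/C)+\Delta\,\mathcal E(M\Delta^2),$$

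where the last term is zero if $\Delta=0$.

### A. Tools

We use symmetrization, contraction, and the inequalities of Khintchine–Kahane, McDiarmid and Paley–Zygmund in their standard forms. We also use three cited results.

- **(F1) Majorizing measures [24].** A finite $G\subset\mathbb R^k$ has partitions $\mathcal A_n$, $n\ge0$, with at most $2^{2^n}$ cells, such that $\sup_g\sum_n2^{n/2}\operatorname{diam}_2\mathcal A_n(g)\le K\,\mathbb E\sup_g\langle\gamma,g\rangle$. Here $\gamma$ is standard Gaussian and $\mathcal A_n(g)$ is the cell containing $g$.
- **(F2) Chaining [24].** Suppose maps $\chi_0,\dots,\chi_{n_1}$ on a finite Euclidean set $G$ satisfy $|\chi_n(G)|\le e^{K2^n}$ and $\chi_{n_1}=\mathrm{id}$. Then $\mathbb E\sup_g|\langle\epsilon,g\rangle|\le K'\sup_g\big[\|g\|_2+\sum_n2^{n/2}\|g-\chi_ng\|_2\big]$, where $K'$ depends only on $K$.
- **(F3) Marton's inequality [25].** A law $\mathsf Q$ on a finite product $\Omega^q$ can be coupled with a product law $\mathsf P^q$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\mathsf Q\|\mathsf P^q)/(2q)}$.

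**Lemma 1.** *For a bounded set $\Omega$ in a seminormed space, let $r_q=\sup_{z_j\in\Omega}\mathbb E\|q^{-1}\sum_{j\le q}\epsilon_jz_j\|$.*

*(a) The sequence $r_q$ is nonincreasing and $qr_q$ is nondecreasing. Hence $qr_q\le(q+k)r_k$ for all $q,k$.*

*(b) For $q\le k$, $a\in\mathbb R^q$ and $z_j\in\Omega$, we have $\mathbb E\|\sum_j\epsilon_ja_jz_j\|\le3\sqrt k\,\|a\|_2\,r_k$. In particular, $r_q\le3\sqrt{k/q}\,r_k$.*

*Proof.* An average of $q+1$ terms is the mean of its leave-one-out averages. Adding an independent centered term cannot decrease an expected seminorm. These two facts give (a).

For (b), scale so that $\|a\|_2^2=k$ and repeat $z_j$ exactly $\lceil a_j^2\rceil$ times. This uses at most $2k$ vectors. The sum of the signs attached to the copies of $z_j$ is symmetric, with mean absolute value at least $|a_j|/\sqrt2$. Jensen's inequality and contraction bound the left side by $\sqrt2\cdot2k\,r_{2k}\le3kr_k$. ∎

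Lemma 1 applies to $\rho_k$. Thus $\mathcal E$ is nonincreasing, $\mathcal E\le2B$, and

$$\mathcal E(x)\le5\sqrt{y/x}\;\mathcal E(y)\qquad(0<x\le y). \tag{2}$$

The next lemma is a standard information bound (cf. [26]).

**Lemma 2.** *If $\mathbb Ee^{\langle y,x\rangle}\le e^{v\|y\|_2^2/2}$ for all $y$, then $\mathbb E\|\mathbb E[x|O]\|_2^2\le2v\,I(x;O)$ for every observation $O$.*

*Proof.* The Donsker–Varadhan inequality gives

$$\langle y,\mathbb E[x|O]\rangle\le\mathrm{KL}\big(\mathrm{law}(x|O)\,\|\,\mathrm{law}(x)\big)+v\|y\|_2^2/2.$$

Take $y=\mathbb E[x|O]/v$ and average. ∎

For a bounded nonempty set $V=-V\subset\mathbb R^m$, put $\|x\|_V=\sup_{t\in V}\langle x,t\rangle$. Let $r_q(V)$ be the quantity in Lemma 1 for this seminorm and $\Omega=\{0,\pm e_1,\dots,\pm e_m\}$.

**Proposition 1 (Uniform splitting).** *For every integer $k\ge1$, there are vectors $(g_t)_{t\in V}$ with*

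$$\sup_{t\in V}\|t-g_t\|_\infty\le K\,r_k(V),\qquad \mathbb E\sup_{t\in V}\tfrac1m|\langle\epsilon,g_t\rangle|\le K\,r_k(V)\sqrt{k/m}.$$

The proof is in Section IV-D.

### B. Clean-Risk Guarantees

**Theorem 1 (Uniform clean-risk approximation).** *Under (A1) and (A2), for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{\pi\in\Pi}|\widehat L(\pi)-L_{\rm clean}(\pi)|\le K\big[\mathcal E(M+N/C)+\Delta\,\mathcal E(M\Delta^2)\big]. \tag{T1}$$

*Proof.* We exclude five events, each of probability at most $e^{-u}=\delta/5$.

*Step 1: The retained sample.* Let $Z=\mathbb E_pw$, so that $n\sim\mathrm{Bin}(N,Z/C)$. Given $n\geq1$, the $Y_i$ are independent with law $\widetilde P=wp/Z$. Since $|Z-1|\le\mathbb E_p|w-w^\star|$, we have $\mathrm{TV}(P,\widetilde P)\le\Delta$.

Outside one excluded event, $\mathcal E(\max\{n,M\})\le K\Psi$. There are three cases.

- If $\Delta\ge1/2$, then $\mathcal E(M)\le2\Psi$.
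- If $\Delta<1/2$ and $N/C\ge16u$, Chernoff's bound gives $n\ge N/(4C)$, and (2) applies.
- If $N/C<16u$, then either $M\ge u$ and $M+N/C\le17M$, or $M<u$ and $\Psi\ge B/\sqrt{17}$.

By symmetrization and McDiarmid's inequality, an empirical risk on $q$ independent trajectories is uniformly within $\mathcal E(q)$ of its mean outside a second excluded event. This settles the case $n<M$. From now on, condition on a value $n\ge M$ and let $D=L_{\rm clean}-\mathbb E_{\widetilde P}\ell$. It suffices to prove

$$\|D_{\hat\jmath}-D\|\le K\Delta\,\mathcal E(M\Delta^2). \tag{3}$$

*Step 2: Exchangeable pairs.* Write $P=(1-\Delta)R+\Delta U$ and $\widetilde P=(1-\Delta)R+\Delta U'$ for probability laws $R,U,U'$. Generate each trajectory using a latent coin that chooses the component. Let $\mathcal B$ be the set of $i\le M$ for which $X_i$ and $Y_i$ were not both drawn from the first component. Since $\mathbb Ee^{|\mathcal B|}\le e^{4\Delta M}$, outside a third event

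$$|\mathcal B|\le4\Delta M+u. \tag{4}$$

Reverse the order of $(X_i,Y_i)$ whenever $\xi_i=-1$. Condition on the resulting ordered pairs, on $\mathcal B$, and on $(\xi_i)_{i\in\mathcal B}$. All the vectors $t_\pi$ and $g_\pi^j$ are now fixed. By exchangeability, the signs $(\xi_i)_{i\notin\mathcal B}$ remain independent and uniform.

Hence $F_j=\sup_\pi M^{-1}|\sum_{i\notin\mathcal B}\xi_ig_\pi^j(i)|$ has conditional mean at most $v_j$. The zero vectors are feasible in Stage 2, so $b_j\le B$ and $\|g^j_\pi\|_\infty\le2B$. McDiarmid's inequality gives $\Pr(F_j>3v_j)\le e^{-4^ju/2}$, and these probabilities sum over $j\ge1$ to at most $e^{-u}$.

Put

$$D_{\mathcal B}(\pi)=\frac1M\sum_{i\in\mathcal B}[\ell(X_i;\pi)-\ell(Y_i;\pi)],\qquad \beta_j=\frac{b_j|\mathcal B|}{M}.$$

Outside a fourth event,

$$\|D_j-D_{\mathcal B}\|\le3v_j+\beta_j\qquad(0\le j\le J). \tag{5}$$

*Step 3: Selection.* The $v_j$ increase and the $\beta_j$ do not increase. Fix $j$. If $\hat\jmath\le j$, the selection rule and (5) give $\|D_{\hat\jmath}-D_{\mathcal B}\|\le15v_j+\beta_j$. If $\hat\jmath>j$, then some $l\ge\hat\jmath$ satisfies

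$$12v_l<\|D_{\hat\jmath-1}-D_l\|\le6v_l+2\beta_j.$$

Therefore

$$\hat\jmath>j\ \text{ implies }\ 3v_{\hat\jmath}<\beta_j, \tag{6}$$

and in both cases

$$\|D_{\hat\jmath}-D_{\mathcal B}\|\le15v_j+2\beta_j. \tag{7}$$

*Step 4: The case $\Delta\le\sqrt{u/M}$.* By (4) and $|\mathcal B|\le M$, we have $\beta_0\le5B\sqrt{u/M}<3v_1$. Then (6) forces $\hat\jmath=0$. Since $\|D\|\le B\Delta$ and $\mathcal E(M\Delta^2)\ge B$, (3) holds.

*Step 5: The case $\Delta>\sqrt{u/M}$.* Here $k=\lceil M\Delta^2\rceil\le2M\Delta^2$ and $|\mathcal B|\le5\Delta M$. Apply Proposition 1 to $V=\{\pm t_\pi\}$, for which $r_k(V)\le\rho_k$. It gives approximations with error $K\rho_k$ and complexity at most $2K\Delta\rho_k$.

Take the first $j\ge1$ with $v_j\ge2K\Delta\rho_k$. If there is none up to $J$, take $j=J$, for which $b_J=0$. In either case $b_j\le K\rho_k$ and $v_j\le4K\Delta\rho_k+2B\sqrt{u/M}$. So (7) is at most a constant times $\Delta\rho_k+B\sqrt{u/M}=\Delta\mathcal E(M\Delta^2)$.

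It remains to compare $D_{\mathcal B}$ with $D$. Before the conditioning in Step 2, $D_{\mathcal B}$ is an average of $M$ independent terms. Its mean is $D$, because exchangeable pairs have mean difference zero. Symmetrization and Lemma 1(a) give

$$\mathbb E\|D_{\mathcal B}-D\|\le\tfrac2M(\mathbb E|\mathcal B|+k)\rho_k\le8\Delta\rho_k.$$

Outside a fifth event, McDiarmid's inequality adds at most $B\sqrt{2u/M}$. This proves (3). ∎

*Remark.* By (2),

$$\Delta\mathcal E(M\Delta^2)\le\min\{2B\Delta,\ 5\mathcal E(M)\}.$$

Up to constants, the new term therefore never exceeds the bias in (1) or the reference-only rate. For $C\ge1$, the first term of (T1) is at most $5\sqrt C\,\mathcal E(N)$. That term only bounds the ordinary sampling error in Step 1, so a distribution-specific bound on that error can be used instead.

**Theorem 2 (Excess clean risk).** *Under (A1) and (A2), with probability at least $1-\delta$,*

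$$L_{\rm clean}(\widehat\pi)-\inf_{\pi\in\Pi}L_{\rm clean}(\pi)\le K\big[\mathcal E(M+N/C)+\Delta\,\mathcal E(M\Delta^2)\big]+\eta. \tag{T2}$$

*Proof.* The left side is at most $2\|\widehat L-L_{\rm clean}\|+\eta$. ∎

### C. Minimax Optimality

**Theorem 3 (Matching lower bounds).** *There are universal $c,\delta_0>0$ with the following property. Take any policy class on an infinite trajectory space with $B=\rho_1\in(0,\infty)$. Let $0<\Delta\le\alpha<1$, $C=1/(1-\alpha)$, $M,N\ge1$ and $\delta\le\delta_0$. Learners may know $w$, $\alpha$ and $\Delta$.*

*(a) For every estimator $\widehat L$, some $(p_{\rm clean},p_{\rm bad},w)$ satisfying (A2) gives $\|\widehat L-L_{\rm clean}\|\ge c\Psi$ with probability greater than $\delta$.*

*(b) There is a one-step policy class whose complexities are within universal factors of $\rho_k/B$ for all $k$, and which has the following property. Every learner with output in that class has, on some such instance, excess clean risk at least $c\Psi/B$ with probability greater than $\delta$.*

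*Proof.* *Step 1: Two families of instances.* Fix trajectories $\tau_j,\tau_j'$ for $j\le k$, and a further trajectory $\tau_*$. For $\sigma\in\{\pm1\}^k$ and $a\in[0,1]$, define $P_\sigma$ as follows: draw $j$ uniformly, then return $\tau_j$ with probability $(1+a\sigma_j)/2$ and $\tau_j'$ otherwise. Let $P_0$ be this law at $a=0$. With $d_j=\ell(\tau_j;\cdot)-\ell(\tau'_j;\cdot)$, the risk under $P_\sigma$ is

$$L_\sigma=\mathbb E_{P_0}\ell+\frac a{2k}\sum_j\sigma_jd_j.$$

We use $p_{\rm clean}=P_\sigma$ in two ways.

- **(I)** Take $p_{\rm bad}=\delta_{\tau_*}$ and $w=C\,\mathbf 1\{\tau\ne\tau_*\}$. These weights are exact. Set $n_0=M+N/C$ and $\Lambda=1$.
- **(II)** For $a\le\Delta$, let $\theta=(1-\alpha)(1+a)\le1$. Take $p=\theta P_0+(1-\theta)\delta_{\tau_*}$ and $w=\theta^{-1}\mathbf 1\{\tau\ne\tau_*\}$. Then $p\ge(1-\alpha)P_\sigma$, $w\le C$ and $\mathbb E_p|w-w^\star|\le a$. The law of $\mathcal D$ does not depend on $\sigma$. Set $n_0=M$ and $\Lambda=\Delta$.

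In each family the expected number of informative draws from $P_\sigma$ is $n_0$. We help the learner by revealing the index $j$ and the coin of each such draw, and we call the resulting observation $O$. It suffices to prove, in each family, the two lower bounds

$$c\Lambda\rho_{\lceil n_0\Lambda^2\rceil}\qquad\text{and}\qquad cB\min\{\Lambda,\sqrt{u/n_0}\},$$

because the four resulting quantities sum to $c\Psi$.

*Step 2: The complexity term.* Take $k=\lceil n_0\Lambda^2\rceil$, $a=\Lambda/20$ and uniform $\sigma$. Choose the pairs so that $S=\mathbb E\|\sum_j\sigma_jd_j\|\ge k\rho_k/2$.

Comparison with $a=0$ gives $I(\sigma;O)\le n_0a^2$. By Lemma 2, $\vartheta=\mathbb E[\sigma|O]$ satisfies $\mathbb E\|\vartheta\|_2^2\le k/200$. Flipping $\sigma_j$ together with all coins of index $j$ shows that the law of $\vartheta$ is invariant under coordinate sign changes. Lemma 1(b) then gives

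$$\mathbb E\Big\|\sum_j\vartheta_jd_j\Big\|\le\frac{3k\rho_k}{\sqrt{200}}\le\frac S2. \tag{8}$$

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $O$. By Jensen's inequality and (8), $\|\sum_j(\sigma_j-\sigma_j')d_j\|$ has mean at least $S/2$. By Kahane's inequality, its second moment is at most $KS^2$. Paley–Zygmund gives $\|L_\sigma-L_{\sigma'}\|\ge aS/(8k)$ with probability at least $c$. The pairs $(\sigma,\widehat L)$ and $(\sigma',\widehat L)$ have the same law. Hence $\|\widehat L-L_\sigma\|\ge a\rho_k/32$ with probability at least $c/2$, which exceeds $\delta$ when $\delta_0$ is small.

*Step 3: The confidence term.* Take $k=1$, $\|d_1\|\ge B/2$ and $a=\frac14\min\{\Lambda,\sqrt{u/n_0}\}$. The divergence between the two laws of $O$ is $n_0a\log\frac{1+a}{1-a}\le u/4$. By the Bretagnolle–Huber inequality [27], every test errs under one of them with probability at least $\frac14e^{-u/4}$. This exceeds $\delta$ when $\delta_0$ is small. The two risk functions are at least $aB/2$ apart, which completes (a).

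*Step 4: Excess risk.* Let $\mathcal H=-\mathcal H$ be a class of functions on a state space with $\sup_{h,s}|h(s)|=1$. Use the actions $\{-1,0,1\}$ and set $\pi_h(\pm1|s)=e^{\pm h(s)-2}$, with the remaining mass on $0$. To obtain the required complexities, take states $s=(\tau,\tau')$ and

$$\mathcal H=\big\{\pm[\ell(\tau;\pi)-\ell(\tau';\pi)]/B:\pi\in\Pi\big\}.$$

The pair $(s,-1),(s,1)$ has loss difference $2h(s)$, so the new complexity is at least $2\rho_k/B$. Each action's loss is a bounded, $1$-Lipschitz function of $h(s)$. By contraction, the new complexity is at most $K(\rho_k/B+k^{-1/2})$. Lemma 1(b) gives $k^{-1/2}\le3\rho_k/B$, so the two bounds match.

Repeat Step 2 using only pairs of this form, and apply Lemma 1 to their differences. By symmetry of $\mathcal H$, the excess risk of $\pi_{\hat h}$ equals

$$\frac a{2k}\Big[\Big\|\sum_j\sigma_jd_j\Big\|+\sum_j\sigma_jd_j(\hat h)\Big].$$

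By (8), its mean is at least $aS/(4k)$. It lies between $0$ and $(a/k)\|\sum_j\sigma_jd_j\|$, so Kahane's and Paley–Zygmund's inequalities apply as before. In Step 3, the excess risks of any policy under the two laws sum to $a\|d_1\|$, so the same testing bound applies. This proves (b). ∎

### D. Proof of the Splitting Proposition

We first remove a finite net from $V$. By duality, splitting the remainder amounts to bounding a seminorm of subgaussian vectors in the $\ell_1$ ball. This is easy when the vector is spread over many coordinates, and Lemma 6 reduces the general case to that one.

If $r_k(V)=0$, then $V=\{0\}$. Otherwise, pass to the closed convex hull and rescale so that $r_k(V)=1$. Write $r_q=r_q(V)$. Then $V-V=2V$ and $\sup_{t\in V}\|t\|_\infty=r_1\le3\sqrt k$. For a probability $\nu$ on $[m]$, write $\|\cdot\|_{s,\nu}$ for the $L^s(\nu)$ norm. Let $\mu$ be the uniform law on $[m]$.

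We use two kinds of laws on $\Omega=\{0,\pm e_1,\dots,\pm e_m\}$.

- For $\|x\|_1\le1$, the law $\mathsf P_x$ puts mass $|x_i|$ on $\operatorname{sign}(x_i)e_i$ and the rest on $0$. Its mean is $x$.
- The law $\mathsf U_\nu$ puts mass $1/3$ on $0$ and $\nu_i/3$ on each of $\pm e_i$.

By symmetrization, the average $\overline W$ of $q$ independent draws from $\mathsf P_x$ satisfies

$$\mathbb E\|\overline W-x\|_V\le2r_q. \tag{9}$$

**Lemma 3.** *For every $\nu$ and every integer $1\le q\le k$, the set $V$ contains a $K\sqrt{k/q}$-net in $L^{16}(\nu)$ with at most $e^{Kq}$ points.*

*Proof.* Suppose $\|\phi\|_{16/15,\nu}\le1$ and put $x_i=\phi_i\nu_i$. By (9), the event $\|\overline W-x\|_V\le4r_q$ has $\mathsf P_x^q$-probability at least $1/2$. The density $d\mathsf P_x/d\mathsf U_\nu$ has $L^{16/15}(\mathsf U_\nu)$ norm at most $3$. By Hölder's inequality, the event has $\mathsf U_\nu^q$-probability at least $(2\cdot3^q)^{-16}\ge6^{-16q}$. Vectors more than $8r_q$ apart in $\|\cdot\|_V$ give disjoint events. So any family of such $x$ with that separation has at most $6^{16q}$ members.

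Now let $t_1,t_2,\ldots\in V$ lie within $2a$ of $t_0\in V$ and be pairwise more than $a$ apart, both in $L^{16}(\nu)$. Take $\phi_l=((t_l-t_0)/(2a))^{15}$, with associated vectors $x_l$. The inequality $(y^{15}-z^{15})(y-z)\ge2^{-14}(y-z)^{16}$ gives

$$2\|x_l-x_{l'}\|_V\ge\langle x_l-x_{l'},t_l-t_{l'}\rangle>2^{-29}a.$$

Thus, when $a\ge2^{33}r_q$, each ball of radius $2a$ in $V$ is covered by $6^{16q}$ balls of radius $a$ centered in $V$.

Apply this with $a_j=3\cdot2^{33+j}\sqrt{k/q}$ and $q_j=\lceil q4^{-j}\rceil$, as Lemma 1(b) permits. At the first $j\ge0$ with $4^j\ge q$, a single ball of radius $a_j$ covers $V$. The earlier $q_j$ sum to at most $3q$. Refining down to radius $a_0$ proves the claim. ∎

**Lemma 4.** *For every $\nu$, the set $V$ contains a $K_0$-net $G_\nu$ in $L^{16}(\nu)$, with $K_0$ universal, such that $r_q(G_\nu\cup-G_\nu)\le K\sqrt{k/q}$ for all $q\ge1$.*

*Proof.* Let $G_\nu$ be the net from Lemma 3 at $q=k$, so that $|G_\nu|\le e^{Kk}$. Fix any $q$-tuple of coordinates and let $\nu'$ be its empirical law. Let $\nu''$ be the empirical law of $k$ independent draws from $\nu'$. For $2^n\le k$, put $a_n=\sqrt{k/2^n}$ and

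$$\Gamma_n=\sup_{f\in2V}\int\min\{f^2,a_n^3\}\,d(\nu'-\nu'')\ \ge0.$$

The integrand is $2a_n^{3/2}$-Lipschitz in $f$. Symmetrization and contraction give $\mathbb E\Gamma_n\le8a_n^{3/2}$. We can therefore fix $\nu''$ with

$$\sum_n2^{n/2}\sqrt{\Gamma_n}\le\sqrt{8k}\sum_na_n^{-1/4}\le K\sqrt k. \tag{10}$$

By Lemma 1(b), the restriction of $G_\nu$ to the $k$ sampled coordinates has Gaussian width at most $3k$. Take its partitions from (F1). Refine the $n$th partition using the net of Lemma 3 for the law $\nu'$ and the integer $2^n$. The result has at most $e^{K2^n}$ cells. Let $\chi_ng$ be a fixed representative of the cell of $g$, and put $f_n=g-\chi_ng$. Uniformly in $g$,

$$\sum_n2^{n/2}\|f_n\|_{2,\nu''}\le K\sqrt k,\qquad\|f_n\|_{4,\nu'}\le Ka_n.$$

Since $y^2\le\min\{y^2,a_n^3\}+y^4/a_n^3$,

$$\|f_n\|_{2,\nu'}^2\le\|f_n\|_{2,\nu''}^2+\Gamma_n+Ka_n.$$

Also $\sum_n2^{n/2}\sqrt{a_n}\le K\sqrt k$. Together with (10), this gives $\sum_n2^{n/2}\|f_n\|_{2,\nu'}\le K\sqrt k$.

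Take $\chi_n=\mathrm{id}$ at the first $n$ with $2^n>k$. Since $\|g\|_\infty\le3\sqrt k$, (F2) bounds the expected supremum of the absolute Rademacher sum on the $q$-tuple by $K\sqrt{kq}$. ∎

Set $H=\{h\in2V:\|h\|_{16,\mu}\le K_0\}$, so that $V\subset G_\mu+H$. Write $\psi_A(y)=(|y|-A)_+$.

**Lemma 5.** *Let $W_1,\dots,W_q$ be independent with law $\mathsf P$ on $\Omega$, and let $\kappa^2=m\sum_i\mathsf P(\{\pm e_i\})^2$. For $A\ge1$,*

$$\mathbb E\sup_{h\in H}\frac1q\sum_j\psi_{3A}(\langle W_j,h\rangle)\le K\big(\kappa A^{-7}+A^{-1}+\sqrt{k/q}\big).$$

*Proof.* Let $\widetilde W$ be an independent copy of $W$. By Cauchy–Schwarz and $\psi_A(y)\le y^8/A^7$, each $h\in H$ satisfies $\mathbb E\psi_A(\langle\widetilde W_1,h\rangle)\le K\kappa A^{-7}$. By Jensen's inequality, it remains to bound the expectation of

$$\sup_{h\in H}\frac1q\sum_j\big[\psi_{3A}(\langle W_j,h\rangle)-\psi_A(\langle\widetilde W_j,h\rangle)\big].$$

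Condition on the unordered pairs $\{W_j,\widetilde W_j\}$. Let $\nu$ be the empirical law of the coordinates of their nonzero members. If there are none, the supremum is zero. Otherwise, approximate each $h$ by $g\in2G_\nu$ with $\|h-g\|_{2,\nu}\le2K_0$.

We have $\psi_{a+b}(y+z)\le\psi_a(y)+\psi_b(z)$ and $\psi_A(z)\le z^2/A$. The supremum is therefore at most

$$\frac KA+\sup_{g\in2G_\nu}\frac1q\sum_j\big[\psi_{2A}(\langle W_j,g\rangle)-\psi_{2A}(\langle\widetilde W_j,g\rangle)\big].$$

The orders within the pairs are independent and uniform. Contraction and Lemma 4 bound the expectation of the last term by $K\sqrt{k/q}$. ∎

Call a finitely valued random vector $x\in\mathbb R^m$ *admissible* if $\|x\|_1\le1$ and $\mathbb Ee^{\langle y,x\rangle}\le e^{\|y\|_2^2/(2km)}$ for all $y$. Conditional expectation preserves admissibility.

**Lemma 6.** *Every admissible $x$ satisfies $\mathbb E\|x\|_H\le K$.*

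*Proof.* Let $\Phi_q(x)=\mathbb E\|\overline W\|_H$, where the $q$ draws are independent with law $\mathsf P_x$ given $x$. By convexity, $\Phi_q(x)$ is nonincreasing in $q$ and is at least $\mathbb E\|x\|_H$.

Suppose $m\mathbb E\|x\|_2^2\le\lambda$, where $\lambda\ge\lambda_0$ and $\lambda_0$ is a large universal constant. Put $q=\lceil k\lambda^{1/6}\rceil$. We construct an admissible $x'$ with $m\mathbb E\|x'\|_2^2\le\lambda^{2/3}$ and

$$\Phi_q(x)\le\Phi_q(x')+K\lambda^{-1/12}+2\big(\mathbb E\|x\|_1-\mathbb E\|x'\|_1\big). \tag{11}$$

*Step 1: Conditioning.* Given $x$, draw $Z_1,Z_2,\dots$ independently from $\mathsf P_x$. With $\mathrm{Ent}$ denoting Shannon entropy, put

$$\iota_j=I(x;Z_{j+1}|Z_{\le j})=\mathrm{Ent}(Z_{j+1}|Z_{\le j})-\mathrm{Ent}(Z_1|x).$$

These numbers are nonnegative and, by exchangeability, nonincreasing. Jensen's inequality gives

$$\iota_0\le\mathbb E\,\mathrm{KL}(\mathsf P_x\|\mathsf U_\mu)\le\log\mathbb E\int\Big(\frac{d\mathsf P_x}{d\mathsf U_\mu}\Big)^2d\mathsf U_\mu\le\log(3+3\lambda)=:\zeta.$$

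So some $0\le l<\lceil\lambda^{1/3}\zeta\rceil$ has $\iota_{lq}-\iota_{(l+1)q}\le\lambda^{-1/3}$. Define

$$O=Z_{\le lq},\qquad W=(Z_{lq+1},\dots,Z_{lq+q}),\qquad x'=\mathbb E[x|O],\qquad\mathsf Q=\mathbb E[\mathsf P_x|O].$$

Since $I(x;O)\le lq\zeta$, Lemma 2 gives

$$m\mathbb E\|x'\|_2^2\le2lq\zeta/k\le8\lambda^{1/2}\zeta^2\le\lambda^{2/3},$$

where the last step fixes $\lambda_0$. The chain rule gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W|O)\,\|\,\mathsf Q^q\big)=\sum_{j=0}^{q-1}(\iota_{lq}-\iota_{lq+j})\le q\lambda^{-1/3}.$$

*Step 2: Coupling.* Given $O$, use (F3) to couple $W$ with $W'\sim\mathsf Q^q$. The expected fraction of differing positions is at most $\lambda^{-1/6}$. For each $h\in H$,

$$\langle W_j-W_j',h\rangle\le6A\,\mathbf 1\{W_j\ne W_j'\}+\psi_{3A}(\langle W_j,h\rangle)+\psi_{3A}(\langle W'_j,h\rangle).$$

Apply Lemma 5 to $W$ given $x$, and to $W'$ given $O$. In both cases $\mathbb E\kappa^2\le\lambda$, in the second by Jensen's inequality. With $A=\lambda^{1/12}$,

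$$\mathbb E\|\overline W-\overline{W'}\|_H\le6A\lambda^{-1/6}+K\big(\lambda^{1/2}A^{-7}+A^{-1}+\sqrt{k/q}\big)\le K\lambda^{-1/12}.$$

*Step 3: Cancellation.* We have $\mathsf Q(e_i)-\mathsf Q(-e_i)=x_i'$. Thus $\mathsf Q$ arises from $\mathsf P_{x'}$ by moving total mass $\theta=\mathbb E[\|x\|_1|O]-\|x'\|_1$ away from $0$, in equal amounts to $e_i$ and $-e_i$ for each $i$.

Given $O$, we can therefore write $W_j'=W_j''+R_j$ with $W''\sim\mathsf P_{x'}^q$. Each $R_j$ is nonzero with probability $\theta$, and the nonzero $R_j$ are coordinate vectors with independent uniform signs. Lemma 1(a) and $H\subset2V$ give $\mathbb E\|\overline R\|_H\le2(\mathbb E\theta+k/q)$. With Step 2, this proves (11).

*Step 4: Iteration.* Start from $\lambda=\max\{m,\lambda_0\}$ and repeat the construction, replacing $\lambda$ by $\lambda^{2/3}$ until $\lambda<\lambda_0$. The sample size $q$ does not increase, so monotonicity of $\Phi_q$ lets us chain the inequalities (11).

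Read in reverse order, the terms $\lambda^{-1/12}$ are bounded by the summable sequence $\lambda_0^{-(3/2)^i/12}$. The $\ell_1$ terms telescope to at most $2$. For the final vector $x^\circ$, (9) and Cauchy–Schwarz give, for any $q\ge k$,

$$\Phi_q(x^\circ)\le\mathbb E\|x^\circ\|_H+4\le K_0\sqrt{\lambda_0}+4.\qquad∎$$

*Proof of Proposition 1.* Let $V_0\subset V$ be a finite symmetric $1$-net in $\ell_\infty$. It suffices to split $V_0$. Put $s=\sqrt{km}$ and

$$\mathcal M=\inf_{(g_t)}\mathbb E\max_{t\in V_0}\big[\langle\epsilon,g_t\rangle+s\|t-g_t\|_\infty\big].$$

Write the expected maximum as a maximum over Markov kernels that select $t^*\in V_0$ given $\epsilon$. These kernels form a compact convex set. The objective is continuous, affine in the kernel and convex in $(g_t)$. The minimax theorem therefore exchanges the infimum and the maximum.

For a fixed kernel, let $y=\mathbb E[\epsilon|t^*]$. The infimum over $(g_t)$ equals $\mathbb E\langle y,t^*\rangle$ if $\|y\|_1\le s$ almost surely, and equals $-\infty$ otherwise. In the first case $y/s$ is admissible. Write $t^*=g^*+h^*$, with $g^*\in G_\mu$ and $h^*\in H$ both determined by $t^*$. Lemmas 4 and 6 give

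$$\mathbb E\langle y,t^*\rangle\le\mathbb E\langle\epsilon,g^*\rangle+s\,\mathbb E\|y/s\|_H\le Ks.$$

Hence $\mathcal M\le Ks$.

Take $(g_t)$ with objective at most $(K+1)s$. By symmetry and convexity, replacing $g_t$ with $(g_t-g_{-t})/2$ does not increase the objective. After this replacement $g_{-t}=-g_t$, so

$$\mathbb E\max_{t\in V_0}\big[|\langle\epsilon,g_t\rangle|+s\|t-g_t\|_\infty\big]\le(K+1)s.$$

Both conclusions follow. ∎

**Discussion.** Theorems 1 and 3(a) show that the sequence $(\rho_k)$ determines the minimax error of clean-risk approximation. A matching excess-risk bound for every individual class is impossible, since a class may contain a policy whose loss is smallest on every trajectory. Our results are statistical. For finite $\Pi$, Stage 2 is a linear program of exponential size, and we do not claim an efficient implementation. The universal constant is very large, although the algorithm never uses it.

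## V. Results for Specific Classes

This section specializes the theorems and reports no experiments. We fix $\delta$ and take $B$ of order one.

### A. Baseline Comparisons

The table shows the error that remains as $N\to\infty$, for $\Delta\ge M^{-1/2}$.

| Complexity $\rho_k$ | Bound (1) | Reference set alone | Theorem 1 (optimal) |
|---|---|---|---|
| $\min\{1,\sqrt{d/k}\}$, $d\le M$ | $\Delta$ | $\sqrt{d/M}$ | $\min\{\Delta,\sqrt{d/M}\}$ |
| $k^{-1/d}$, $d>2$ | $\Delta$ | $M^{-1/d}$ | $\Delta^{1-2/d}M^{-1/d}$ |

In the first row, choosing the better dataset is optimal. In the second it is not. At $\Delta=M^{-1/d}$, both baselines equal $M^{-1/d}$, while our rate is $M^{-2/d+2/d^2}$. For $d=4$, this improves $M^{-1/4}$ to $M^{-3/8}$ once $N/C\ge M^{3/2}$.

The second row includes the policies $\pi_h$ from the proof of Theorem 3(b), with $h$ ranging over the $1$-Lipschitz maps from $[0,1]^d$ to $[-1,1]$. Their complexity has the classical order $k^{-1/d}$ for $d\ge3$, with constants depending on $d$. For them, the rate is also optimal for excess risk among learners with output in the class. With enough contaminated data, accuracy $\varepsilon\ll\Delta$ takes on the order of $\Delta^{d-2}\varepsilon^{-d}$ verified trajectories instead of $\varepsilon^{-d}$.

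### B. Learning Without a Discriminator

The constant weight $w\equiv1$ satisfies (A2) with $C=1$ and $\Delta=\min\{1,2\alpha\}$. Theorem 1 and (2) then give the uniform error

$$K\big[\mathcal E(M+N)+\alpha\,\mathcal E(M\alpha^2)\big]$$

without knowledge of $\alpha$. Theorem 3(a) at $\Delta=\alpha$ gives a lower bound of the same order. This is therefore the minimax rate of uniform risk estimation from Huber-contaminated data and a verified sample, for every bounded loss class.

## VI. Conclusions

The bias $B\Delta$ in the guarantee for density-ratio weighted BC can be reduced to order $\Delta\rho_{\lceil M\Delta^2\rceil}$ without knowing the weight error or the contamination rate. For uniform clean-risk approximation, no procedure improves on this by more than a universal factor for any bounded loss class. Computing the correction efficiently and obtaining localized versions with fast rates remain open.
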